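# How far from uniform can a sample be and still pass the truncated mean test?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the worst case of the omnibus test of Ebner, Liebenberg and Visagie, which rests on a truncated mean characterisation of the uniform distribution. We prove that the test statistic is at least $nV^5/180$, where $V$ is the Kuiper distance of the sample from uniformity, and that exponent and constant are optimal. Optimal constants are also found for the Kolmogorov distance and for a shift in the mean. For each of these distances we derive the exact limit of the minimum power over all alternatives at distance at least $\delta n^{-1/5}$; it is a translate of the tail of the limit null distribution. The test thus separates at rate $n^{-1/5}$, whereas the Cramér–von Mises test separates at rate $n^{-1/3}$ and the Kolmogorov–Smirnov test at rate $n^{-1/2}$. For composite hypotheses we give a finite-sample power bound valid for every continuous family and every estimator, and we show that its rate is exact when testing for normality.

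## 1 Introduction

In this paper, we ask how much a characterisation-based test of uniformity can overlook. Let $U$ have law $\mu$ on $[0,1]$, let $\lambda$ denote the uniform law, and put
$$
z_\mu(t)=\mathbb E\big((2U-1)\mathbf 1\{U\ge t\}\big)-t(1-t),\qquad \Delta(\mu)=\int_0^1z_\mu(t)^2\,dt .
$$
By a characterisation of Ahmed [1], $\Delta(\mu)=0$ only for $\mu=\lambda$. Ebner, Liebenberg and Visagie [6] therefore reject uniformity for large values of
$$
T_n=n\Delta(\widehat\mu_n),
$$
where $\widehat\mu_n$ is the empirical law of i.i.d. observations $U_1,\dots,U_n$. They show that under the hypothesis $T_n$ converges in distribution to $T_\infty=\|Z\|^2$, where $Z$ is a centred Gaussian element of $\mathbb H=L^2(0,1)$. They also prove consistency against each fixed alternative.

The statistic has two peculiarities. An observation at $1/2$ has weight zero, and an observation at $0$ is never counted. Mass near the centre can hence be removed cheaply and deposited at either point for free. To measure the effect we use the Kuiper distance, the Kolmogorov distance and the shift in the mean,
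$$
V(\mu)=\sup_I|\mu(I)-\lambda(I)|,\qquad D(\mu)=\sup_t|\mu([0,t])-t|,\qquad M(\mu)=|\mathbb EU-\tfrac12|,
$$
where $I$ ranges over all intervals. Let $\rho_*=1.35530\ldots$ be the positive root of $\rho^3+3\rho^2=8$, and define
$$
C_V=\frac1{180},\qquad C_D=\frac{81(\rho_*-1)^3}{320}=0.011353\ldots,\qquad C_M=\frac{2187}{2560}.
$$
Our first result is the sharp quantitative form of the characterisation.

**Theorem 1.1.** *Let $\mu$ be any law on $[0,1]$.*

a) *$\Delta(\mu)\ge C_VV(\mu)^5$, and equality is attained for every value of $V$ in $[0,1]$.*

b) *$\Delta(\mu)\ge C_DD(\mu)^5$.*

c) *$\Delta(\mu)\ge C_MM(\mu)^5$ whenever $\Delta(\mu)\le2/135$.*

d) *For $d\in\{V,D,M\}$ we have $\eta^{-5}\inf\{\Delta(\mu):d(\mu)\ge\eta\}\to C_d$ as $\eta\to0$. This remains true if only laws with a smooth positive density are admitted.*

The same constants govern the power of the test.

**Theorem 1.2.** *Let $d\in\{V,D,M\}$, $\delta>0$ and $c_n\to c>0$. Then*
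$$
\lim_{n\to\infty}\ \inf\big\{\mathbb P_\mu(T_n>c_n):d(\mu)\ge\delta n^{-1/5}\big\}=\mathbb P\big(T_\infty>c-C_d\delta^5\big).
$$
*The limit is unchanged if only laws with a smooth positive density are admitted.*

The limit decreases to the level of the test as $\delta\to0$, and it equals one if, and only if, $\delta^5\ge c/C_d$.

The closest relative of Theorem 1.1 is the inequality of LeVeque [11]. In statistical terms it says that Watson's statistic, and hence the Cramér–von Mises statistic, is at least $nV(\widehat\mu_n)^3/12$. Its proof exploits the bounded slope of the discrepancy function, as do the level set comparisons in [9], and we borrow this idea. Here, however, the weight $2u-1$ vanishes and changes sign, which alters the exponent and the extremal laws.

Minimum power at a given Kolmogorov distance was studied for one-sided tests by Chapman [3]. Janssen [8] showed that every test has an almost flat local power function outside a finite-dimensional space of directions. Ermakov [7] proved that the Cramér–von Mises test keeps its power bounded away from the level on alternatives separated in the test's own distance. These results do not give the rate or the limit in Theorem 1.2. For $T_n$ itself, the eigenvalues that determine the law of $T_\infty$ are approximated in [5], but we know of no earlier power bound that is uniform over alternatives.

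Section 2 contains the proof of Theorem 1.1 and Section 3 that of Theorem 1.2. Composite hypotheses are treated in Section 4. Section 5 gives numerical consequences, and Section 6 lists open problems.

## 2 Stability of the characterisation

In this section, we translate all laws to $[-\frac12,\frac12]$ and write
$$
\nu=\lambda-\mu,\qquad G(s)=\nu([-\tfrac12,s]),\qquad H(s)=\int_s^{1/2}G,\qquad z(s)=-\int_{(s,1/2]}2u\,\nu(du).
$$
Apart from countably many points, $z(s)=z_\mu(s+\frac12)$. Let $\Delta_-$ and $\Delta_+$ be the integrals of $z^2$ over the left and the right half of the interval. We often use $\nu\le\lambda$. It implies $G(s')-G(s)\le s'-s$ for $s<s'$, and it implies that deleting a point from a set cannot decrease its $\nu$-measure. Since $G(\frac12)=0$, integration by parts gives
$$
dz=2s\,dG,\qquad z(s)=2sG(s)+2H(s).\tag{1}
$$

### 2.1 Three lower bounds

The first bound compares $\Delta$ with a weighted Cramér–von Mises distance.

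**Lemma 2.1.** *With $\gamma=2H(-\frac12)$,*
$$
\Delta_+\ge\int_0^{1/2}4s^2G^2\,ds,\qquad \Delta_-\ge\int_{-1/2}^04s^2(G-\gamma)^2\,ds .
$$

*Proof.* By (1), $z^2=4s^2G^2+8H^2-(4sH^2)'$ almost everywhere, and $sH^2$ vanishes at $0$ and $\frac12$. On the left half, replace $G$ by $G-\gamma$ and $H$ by $H+\gamma s$. This leaves (1) unchanged, and $H+\gamma s$ vanishes at $-\frac12$. ∎

For the second bound we need passage points. Let $0\le p<q\le\frac12$ and $\nu((p,q))\ge L>0$. Put
$$
R(x)=\nu((p,x]),\qquad \sigma(y)=\inf\{x\ge p:R(x)>y\},\quad 0<y<L .
$$
The function $R$ jumps only downwards and has slope at most one. Hence $R$ is continuous at $\sigma(y)$, with $R(\sigma(y))=y$, and
$$
p+y\le\sigma(y)<q,\qquad \sigma(y')-\sigma(y)\ge y'-y\quad(y<y').
$$
The image of Lebesgue measure under $\sigma$ is therefore dominated by Lebesgue measure, so that
$$
\int_p^qf(x)\,dx\ge\int_0^Lf(\sigma(y))\,dy\qquad\text{for measurable }f\ge0.\tag{2}
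$$
For an interval $(-q,-p)$ in the left half we use $R(x)=\nu([-x,-p))$, so that we again move away from the centre. The passage points are then $-\sigma(y)$.

**Lemma 2.2.** *If an interval $I\subset[0,\frac12]$ satisfies $\nu(I)\ge L>0$, then $\Delta_+\ge\frac4{45}L^5$. The same holds for $\Delta_-$ and intervals in $[-\frac12,0]$.*

*Proof.* We may take $I=(p,q)$. Let $y<y'$, $\sigma=\sigma(y)$ and $\sigma'=\sigma(y')$. Since $R\le y'$ on $[p,\sigma']$,
$$
z(\sigma')-z(\sigma)=\int_{(\sigma,\sigma']}2x\,dR(x)=2\sigma(y'-y)+2\int_\sigma^{\sigma'}(y'-R)\,dx\ge2y(y'-y).
$$
Summing over ever finer partitions of $[y,y']$ shows that $\kappa(y)=z(\sigma(y))-y^2+L^2/3$ is nondecreasing. The function $y^2-L^2/3$ is increasing and has integral zero over $(0,L)$. Its product with $\kappa$ thus has a nonnegative integral, and (2) yields
$$
\Delta_+\ge\int_0^L\big(y^2-L^2/3+\kappa(y)\big)^2dy\ge\int_0^L(y^2-L^2/3)^2dy=\tfrac4{45}L^5 .
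$$
On the left half, $x\mapsto z(-x)$ has increments $2x\,dR(x)$, and the same proof applies. ∎

The third bound uses the boundary condition $z(\frac12)=0$.

**Lemma 2.3.** *Let $0\le b\le\frac12$ and $\nu((-b,\frac12])\ge L>0$. Then $\Delta\ge C_DL^5$. If $b=0$, then $\Delta_+\ge\frac{2187}{5120}L^5$.*

*Proof.* Fix $\theta>0$. Let $\chi$ be Lipschitz on $[-b,\infty)$ with $\chi(-b)=0$ and $2s\chi(s)\le1$. By (1), $\int_{(-b,1/2]}2s\chi\,d\nu=-\int_{-b}^{1/2}\chi'z$. Applying $\nu\le\lambda$ to the nonnegative function $1-2s\chi$, we obtain
$$
L\le\frac1{4\theta}\int_{-b}^{1/2}z^2+J(\chi),\qquad J(\chi)=\int_{-b}^\infty\big(\theta\chi'^2+1-2s\chi\big)\,ds.\tag{3}
$$
Suppose that for each $\theta$ some such $\chi$ has $J(\chi)\le j\theta^{1/4}$. Minimising over $\theta$ then gives
$$
\int_{-b}^{1/2}z^2\ge(4/5)^5j^{-4}L^5.\tag{4}
$$
It remains to construct $\chi$.

*Small $b$.* For $0\le\rho\le\sqrt2$ put
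$$
\varepsilon=\frac{(1+\rho)^2(2-\rho)}{3(2+\rho)}\ge\frac13,\qquad
\psi(x)=\begin{cases}1-\dfrac x2-\dfrac{(x-1)^2(x+2)}{6\varepsilon},&-\rho\le x\le1,\\[2mm] \dfrac1{2x},&x\ge1.\end{cases}
$$
Then $\psi$ is continuously differentiable and $\psi(-\rho)=0$. On $[-\rho,1]$ we have
$$
1-2x\psi(x)=(x-1)^2\Big(1+\frac{x(x+2)}{3\varepsilon}\Big)\ge0 .
$$
With $a=(\theta/\varepsilon)^{1/4}$, the function $\chi(s)=a^{-1}\psi(s/a)$ is therefore admissible for $b=\rho a$. This $b$ increases with $\rho$ from $0$ to $b_1=\sqrt2(3\theta)^{1/4}$, because $b^4=3\theta\rho^4(2+\rho)/((1+\rho)^2(2-\rho))$.

Let a dot denote differentiation with respect to $\rho$, for fixed $\theta$ and $s$. We have $\theta\chi''=-s$ on $(-b,a)$, $\dot\chi=0$ on $[a,\infty)$, and $\dot\chi(-b)=\dot b\,\chi'(-b)$. The integrand of $J$ is continuous at $a$, so one integration by parts gives
$$
\dot J=\dot b\,\big(1-\theta\chi'(-b)^2\big)=\dot b\,\Big(1-\frac{(\rho^2+2\rho-2)^2}{3(4-\rho^2)}\Big)=\dot b\,\frac{(1+\rho)(8-3\rho^2-\rho^3)}{3(4-\rho^2)} .
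$$
Hence $J$ is largest at $\rho=\rho_*$.

*Large $b$.* For $\rho=\sqrt2$ we have $\varepsilon=\frac13$ and $\psi(-x)=-f_0(x)/(2x)$ on $[1,\sqrt2]$, where $f_0(x)=1-(1-x^2)^2$. Extend $f_0$ by zero beyond $\sqrt2$. For $k>0$ and $1\le x\le\sqrt2+k$, redefine
$$
\psi(-x)=-\frac{f_k(x)}{2x},\qquad f_k(x)=f_0(\max(x-k,1)).
$$
The resulting $\chi$ is admissible for $b=b_1+ka$, and $\int(1-2s\chi)$ does not depend on $k$. Since $f_k(1)=1$, integration by parts gives
$$
\int_1^\infty\Big[\Big(\frac{f_k}{2x}\Big)'\Big]^2dx=\frac1{12}+\int_1^\infty\Big(\frac{f_0'(x)^2}{4(x+k)^2}+\frac{1-f_0(x)^2}{2(x+k)^4}\Big)dx .
$$
This decreases in $k$. So for every $b\ge0$ there is an admissible $\chi$ for which $J$ is at most its value at $\rho_*$.

*Evaluation.* Put $\zeta=-2\varepsilon\psi'$, that is,
$$
\zeta(x)=x^2-1+\varepsilon\quad(-\rho\le x\le1),\qquad \zeta(x)=\varepsilon/x^2\quad(x\ge1).
$$
Then $J/a=\int\zeta^2/(4\varepsilon)+\int(1-2x\psi)$. Direct integration, with $\rho_*^3=8-3\rho_*^2$, gives the following values.

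| $\rho$ | $\varepsilon$ | $\int\zeta^2$ | $\int(1-2x\psi)$ | $J/a$ |
|---|---|---|---|---|
| $0$ | $\frac13$ | $\frac{32}{135}$ | $\frac8{15}$ | $\frac{32}{45}$ |
| $\rho_*$ | $\rho_*-1$ | $\frac8{15}(\rho_*-1)(\rho_*+2)$ | $\frac25(\rho_*+2)$ | $\frac8{15}(\rho_*+2)$ |

We apply (4) with $j=\varepsilon^{-1/4}J/a$. The first row gives the constant $2187/5120$. The second gives $81(\rho_*-1)/(20(\rho_*+2)^4)$, which equals $C_D$ since $(\rho_*-1)(\rho_*+2)^2=4$. ∎

### 2.2 Proof of Theorem 1.1

**Part a).** We show that $|\nu(I)|=L>0$ implies $\Delta\ge L^5/180$, using
$$
\tfrac4{45}(x^5+y^5)\ge(x+y)^5/180,\qquad x,y\ge0.\tag{5}
$$
If $\nu(I)>0$, split $I$ at $0$ and apply Lemma 2.2 and (5).

If $\nu(I)<0$, we may take $I=[p,q]$, because adding the end points can only increase $L$. Then $L=L_1+L_2$, where
$$
L_1=\nu([-\tfrac12,p))=G(p-),\qquad L_2=\nu((q,\tfrac12])=-G(q).
$$
If one of these is not positive, the other is at least $L$ and the previous case applies. So let both be positive. If $p\le0\le q$, Lemma 2.2 and (5) again suffice. Two cases remain.

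*Case $p>0$.* Put $u=\min(p,L_1)$ and $v=L_2$. Since $\nu([-\frac12,0))\ge L_1-p$, Lemma 2.2 gives $\Delta_-\ge\frac4{45}(L_1-u)^5$.

For $0<x<u$, both $p-x$ and $G(p-x)$ are at least $u-x$. For $0<x<v$, we have $u+x\le q+x<\frac12$ and $-G(q+x)\ge v-x$. Lemma 2.1 therefore yields
$$
\Delta_+\ge\int_0^u4(u-x)^4dx+\int_0^v4(u+x)^2(v-x)^2dx=\tfrac45u^5+\tfrac43u^2v^3+\tfrac23uv^4+\tfrac2{15}v^5 .
$$
The right-hand side exceeds $\frac4{45}(u+v)^5$ by
$$
\tfrac2{45}\big[u^5+v^5+10u^2v(u-v)^2+5u(v^4-4u^3v+3u^4)\big],
$$
which is nonnegative by the arithmetic–geometric mean inequality. Now apply (5).

*Case $q<0$.* Put
$$
\ell=\min\{L_2,\max(\nu((q,0)),0)\},\qquad r=L_2-\ell,\qquad w=L_1+\ell=L-r .
$$
If $r>0$, then $\nu((0,\frac12])\ge r$. Hence $\Delta_+\ge r^5/4$ by Lemma 2.3.

For $0<y<\ell$, let $s(y)$ be the passage point of $(q,0)$ at level $\nu((q,0))-\ell+y$. For $\ell<y<w$, let $s(y)$ be the passage point of $(-\frac12,p)$ at level $y-\ell$. Since $|p|\ge|q|\ge\ell$, in both ranges
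$$
|s(y)|\ge y,\qquad G(s(y))=L\mathbf 1\{y>\ell\}-r-y .
$$
By Lemma 2.1 and (2), applied to these two disjoint intervals,
$$
\Delta_-\ge\int_0^w4y^2\big(L\mathbf 1\{y>\ell\}-r-y-\gamma\big)^2dy\ge\tfrac43w^5\,\mathbb V\big(k\mathbf 1\{Y>x\}-Y\big).
$$
Here $\mathbb V$ denotes the variance, $k=L/w\ge1$, $x=\ell/w$, and $Y$ has density $3y^2$ on $(0,1)$. The variance equals
$$
\tfrac3{80}+x^3(1-x)\,k\big(k(1+x+x^2)-\tfrac32\big)\ \ge\ \tfrac3{80}+x^3(1-x)(x-\tfrac12)\ \ge\ \tfrac3{80}-\tfrac{27}{4096}\ >\ \tfrac3{100}.
$$
Thus $\Delta\ge w^5/25+r^5/4$, and Hölder's inequality gives $L^5\le(\sqrt5+\sqrt2)^4\Delta\le180\,\Delta$.

*Equality.* Let $0<v\le1$. Remove from $\lambda$ the mass of $(-v/2,v/2)$, and place $v/6$ at each of $\pm v/2$ and $2v/3$ at $-\frac12$. Then $z(s)=s^2-v^2/12$ on the gap and $z=0$ elsewhere, so $\Delta=v^5/180$. The gap shows $V\ge v$, and the inequality just proved shows $V\le v$.

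**Part b).** If $G(p)=-L<0$, then $\nu((p,\frac12])=L$. Lemma 2.3 applies if $p\le0$, and Lemma 2.2 applies if $p>0$.

Now let $G(p)=L>0$. If $p\le L/3$, some interval in the left half has $\nu$-measure at least $2L/3$, so Lemma 2.2 gives $\Delta\ge\frac{128}{10935}L^5$. If $p>L/3$, then $G\ge2L/3$ on $(p-L/3,p)$, so Lemma 2.1 gives $\Delta\ge\frac{16}{729}L^5$. Both constants exceed $0.0117>C_D$.

**Part c).** By a) we may assume $\Delta>0$. Suppose first that $\mathbb EU<\frac12$, so that $2M=\int(2s+1)\,d\nu$. Let $a=(135\Delta/64)^{1/5}\le\frac12$ and $\theta=a^4/3$. Let $\chi_0$ be the odd extension of the function $\chi$ constructed for $\rho=0$. Then $1+\chi_0$ vanishes at $-\frac12$, and
$$
2s+1=2s(1+\chi_0)+(1-2s\chi_0),\qquad 1-2s\chi_0\ge0 .
$$
The argument for (3) gives $2M\le\Delta/(4\theta)+2\cdot\frac{32}{45}a=\frac{16}9a$. This is the assertion.

If $\mathbb EU>\frac12$, then $2M=-\int2s\,d\nu$. Take $a=\Delta^{1/3}\le\frac12$ and $\chi(s)=-\min(1,(s+\frac12)/a)$. Then $-2s=2s\chi-2s(1+\chi)$, where $0\le-2s(1+\chi)\le1+\chi$. Hence
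$$
2M\le-\int\chi'z+\frac a2\le\sqrt{\Delta/a}+\frac a2=\tfrac32\Delta^{1/3},
$$
and so $C_MM^5\le M^3\le\Delta$.

**Part d).** Only the upper bounds are missing, and for $V$ we have given the example. For $D$, take $\varepsilon$ and $\zeta$ at $\rho=\rho_*$, and let $a$ be small. Let $\mu$ have density
$$
1\ \text{ on }(-\tfrac12,-\rho_*a),\qquad 0\ \text{ on }(-\rho_*a,a),\qquad 1+\varepsilon a^4/s^4\ \text{ on }(a,\tfrac12).
$$
Add an atom $4\varepsilon a^4$ at $\frac12$ and an atom $a\zeta(-\rho_*)/(2\rho_*)\approx0.44a$ at $-\rho_*a$. We have
$$
\nu((-\rho_*a,\tfrac12])=\tfrac23(\rho_*+2)a+O(a^4)\approx2.24a,
$$
so some mass is left over, and we place it at $-\frac12$. By (1), $z(s)=a^2\zeta(s/a)$ to the right of $-\rho_*a$, and $z=0$ to the left. Hence $\Delta\le\frac8{15}(\rho_*-1)(\rho_*+2)a^5$ and $D\ge\frac23(\rho_*+2)a+O(a^4)$, which gives $C_D$.

For $M$, take density $0$ for $|s|<a$ and $1+a^4/(3s^4)$ for $|s|>a$. Add an atom $4a^4/3$ at $\frac12$, and place the remaining mass $16a/9+O(a^4)$ at $-\frac12$. Then $z(s)=a^2\zeta(|s|/a)$ with $\rho=0$. So $\Delta\le64a^5/135$ and $M=8a/9+O(a^4)$, which gives $C_M$.

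Finally, under weak convergence $\Delta$ is continuous and $V,D,M$ are lower semicontinuous. Laws with a smooth positive density are weakly dense, so they approximate all three examples. ∎

**Example 2.4.** The exponent five does not depend on unbounded densities. Let $\phi\ne0$ be smooth and compactly supported, with $|\phi|\le1$ and $\int\phi=\int x\phi(x)\,dx=0$. For small $a$, the density $1+\phi(s/a)$ has $D$ proportional to $a$ and $\Delta$ proportional to $a^5$.

## 3 Testing simple hypotheses

We return to $[0,1]$ and prove Theorem 1.2. Since $\sqrt n\,z_{\mu_n}$ need not converge in norm along a sequence of alternatives, we work with weak limits in $\mathbb H$.

**Lemma 3.1.** *Suppose that $n\Delta(\mu_n)\to\tau<\infty$ and $\sqrt n\,z_{\mu_n}\to\xi$ weakly in $\mathbb H$. Then, under $\mu_n$,*
$$
T_n\xrightarrow{\mathcal D}\|Z+\xi\|^2+\tau-\|\xi\|^2 .
$$

*Proof.* The map $\omega(u)=(2u-1)\mathbf 1\{u\ge\cdot\}$ from $[0,1]$ to $\mathbb H$ is continuous, with $\|\omega(u)\|\le1$. Obtain the observations $U_{nj}$ by applying the quantile function of $\mu_n$ to i.i.d. uniform variables $U_j^0$. By Theorem 1.1, $|U_{nj}-U_j^0|\le D(\mu_n)\to0$. Put
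$$
W_n=\sqrt n\,(z_{\widehat\mu_n}-z_{\mu_n})=n^{-1/2}\sum_{j=1}^n\big(\omega(U_{nj})-\mathbb E\,\omega(U_{nj})\big),
$$
and define $W_n^0$ in the same way from the $U_j^0$. Then
$$
\mathbb E\|W_n-W_n^0\|^2\le\mathbb E\|\omega(U_{n1})-\omega(U_1^0)\|^2\to0 .
$$
By the central limit theorem in $\mathbb H$, see [6, Theorem 2.1], $W_n^0$ converges in distribution to $Z$, and hence so does $W_n$. By Skorokhod's representation we may assume almost sure convergence in norm. Then
$$
T_n=\|W_n\|^2+2\langle W_n,\sqrt n\,z_{\mu_n}\rangle+n\Delta(\mu_n)\to\|Z\|^2+2\langle Z,\xi\rangle+\tau .\qquad∎
$$

The next lemma shows that the whole lower bound of Theorem 1.1 is carried by the part of the norm that is lost in the weak limit.

**Lemma 3.2.** *If, in addition, $d(\mu_n)\ge\delta n^{-1/5}$, then $\tau-\|\xi\|^2\ge C_d\delta^5$.*

*Proof.* For bounded $f$ with $\int f=0$, put $\xi_f(t)=\int_t^1(2u-1)f(u)\,du$. These functions are dense in $\mathbb H$. Indeed, if $\phi$ is orthogonal to all of them, then $(2u-1)\int_0^u\phi$ is constant, hence zero, and $\phi=0$.

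Fix $f$ and $0<\eta<1$. For large $n$,
$$
\mu_n'=(1-\eta)\mu_n+(\eta-n^{-1/2}f)\lambda
$$
is a probability law. It satisfies
$$
\sqrt n\,z_{\mu_n'}=(1-\eta)\sqrt n\,z_{\mu_n}-\xi_f,\qquad d(\mu_n')\ge(1-\eta)\delta n^{-1/5}-n^{-1/2}\|f\|_\infty .
$$
In particular $\Delta(\mu_n')\to0$, so Theorem 1.1 applies to $\mu_n'$ and gives in the limit
$$
(1-\eta)^2\tau-2(1-\eta)\langle\xi,\xi_f\rangle+\|\xi_f\|^2\ge C_d(1-\eta)^5\delta^5 .
$$
Now let $\eta\to0$ and $\xi_f\to\xi$. ∎

*Proof of Theorem 1.2.* Let $d(\mu_n)\ge\delta n^{-1/5}$. Every subsequence has a further subsequence along which either $n\Delta(\mu_n)\to\infty$ or the assumptions of Lemma 3.1 hold.

In the first case the power tends to one, since $\sqrt{T_n}\ge\sqrt{n\Delta(\mu_n)}-\|W_n\|$ and $\mathbb E\|W_n\|^2\le1$. In the second case the two lemmas give
$$
\liminf\mathbb P_{\mu_n}(T_n>c_n)\ge\mathbb P\big(\|Z+\xi\|^2>c-C_d\delta^5\big)\ge\mathbb P\big(T_\infty>c-C_d\delta^5\big).
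$$
The last step is Anderson's inequality [2]: translating a centred Gaussian law cannot increase the probability of a centred ball.

Conversely, Theorem 1.1 d) supplies laws $\mu_n$ with smooth positive densities such that $d(\mu_n)\ge\delta n^{-1/5}$ and $n\Delta(\mu_n)\to C_d\delta^5$. By Lemma 3.2, every weak limit point of $\sqrt n\,z_{\mu_n}$ is zero. Lemma 3.1 then gives $T_n\xrightarrow{\mathcal D}T_\infty+C_d\delta^5$. Since $T_\infty$ has a continuous distribution function, the lower bound is attained. ∎

## 4 Testing composite hypotheses

Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$, and let $\{F_\vartheta\}$ be a family of continuous distribution functions. In [6], the fit of this family is tested by computing $T_n$ from $U_j=F_{\widehat\vartheta}(X_j)$, where $\widehat\vartheta$ is an estimator. No asymptotic theory is given there for this case. Because Theorem 1.1 holds for every sample, it yields a power bound without any assumption on $\widehat\vartheta$. Write $V(F,F')$ for the largest difference between the probabilities that $F$ and $F'$ assign to an interval.

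**Corollary 4.1.** *Let $c>0$, $v=\inf_\vartheta V(F,F_\vartheta)$ and $v_n=(180c/n)^{1/5}$. If $v>v_n$, then for every estimator $\widehat\vartheta$,*
$$
\mathbb P(T_n\le c)\le2\exp\big(-n(v-v_n)^2/2\big).
$$

*Proof.* Let $\widehat F_n$ be the empirical distribution function of the $X_j$. If $T_n\le c$, Theorem 1.1 a) gives $V(\widehat F_n,F_{\widehat\vartheta})\le V(\widehat\mu_n)\le v_n$. Hence
$$
2\sup|\widehat F_n-F|\ge V(\widehat F_n,F)\ge v-v_n .
$$
Now apply the inequality $\mathbb P(\sup|\widehat F_n-F|\ge x)\le2e^{-2nx^2}$; see [12]. ∎

The rate $n^{-1/5}$ cannot be improved for the test of normality, which uses the sample mean and standard deviation and is applied to financial returns in [6]. To see this, suppose that small returns are recorded as zero, as happens in the presence of transaction costs; see [10].

**Theorem 4.2.** *Let $X_1,X_2,\dots$ be i.i.d. standard normal, and put $X_j'=X_j\mathbf 1\{|X_j|>h_n\}$, where $\mathbb P(|X_1|\le h_n)=p_n=\delta n^{-1/5}$. Let $T_n$ and $T_n'$ be the normality statistics of the two samples. Then $T_n'-T_n\to\delta^5/30$ in probability.*

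*Proof.* Let $(m,\varsigma)$ and $(m',\varsigma')$ be the two pairs of estimates. The difference $m'-m$ is centred with variance $O(h_n^3/n)$. The second sample moments differ by $O_P(h_n^3)=O_P(n^{-3/5})$. So the pairs differ from each other by $o_P(n^{-1/2})$, and from $(0,1)$ by $O_P(n^{-1/2})$.

With $\Phi$ the standard normal distribution function, let $\mu_1,\mu_2,\mu_3$ be the empirical laws of
$$
\Phi\Big(\frac{X_j-m}{\varsigma}\Big),\qquad\Phi\Big(\frac{X_j-m'}{\varsigma'}\Big),\qquad\Phi\Big(\frac{X_j'-m'}{\varsigma'}\Big).
$$
Define $G_i$ and $z_i$ from $\mu_i$ as in Section 2. Near $(0,1)$, the map $(m,\varsigma)\mapsto\Phi(m+\varsigma\Phi^{-1}(t))$ is Lipschitz uniformly in $t$. Tightness and asymptotic equicontinuity of the uniform empirical process therefore give $\|G_1\|_\infty=O_P(n^{-1/2})$ and $\|G_2-G_1\|_\infty=o_P(n^{-1/2})$. By (1), the same bounds hold for $z_1$ and $z_2-z_1$.

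In centred coordinates, $\mu_3$ arises from $\mu_2$ by moving the mass of an interval to a single point $s_0$. The end points of this interval are $\pm p_n/2+O_P(n^{-1/2})$, and $s_0=O_P(n^{-1/2})$. Let $G_0$ and $z_0$ belong to the law obtained from $\lambda$ by moving the mass of $[-p_n/2,p_n/2]$ to $0$. Then
$$
z_0(s)=-\max(p_n^2/4-s^2,0),\qquad \|z_0\|^2=p_n^5/30,\qquad \int|z_0|=p_n^3/6 .
$$
The function $G_3-G_2-G_0$ vanishes outside a set on which $|s|=O_P(p_n)$. It is uniformly $O_P(n^{-1/2})$, except between $0$ and $s_0$, where it is $O_P(p_n)$. So (1) gives $\|z_3-z_2-z_0\|_\infty=O_P(p_nn^{-1/2})$, and hence
$$
T_n'=T_n+2n\langle z_1,z_0\rangle+\delta^5/30+o_P(1).
$$
The second term on the right is $O_P(n^{1/2}p_n^3)=O_P(n^{-1/10})$. ∎

Under normality, the empirical process with estimated parameters converges weakly to a continuous centred Gaussian process; see Durbin [4]. By (1), $T_n$ then converges in distribution to the squared norm $T_\infty^N$ of a centred Gaussian element of $\mathbb H$. With critical values tending to $c$, the power in Theorem 4.2 thus tends to $\mathbb P(T_\infty^N>c-\delta^5/30)$. This is less than one if $\delta^5<30c$.

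The law of $X_j'$ has Kuiper distance at least $p_n$ from every normal law. In view of Corollary 4.1, the distance needed for the minimum power to tend to one lies between $(30c/n)^{1/5}$ and $(180c/n)^{1/5}$.

## 5 Numerical results

All figures below are computed from formulas, using the $5\%$ critical values tabulated in [6]. Table 1 shows the asymptotic threshold $(c/(C_dn))^{1/5}$ of Theorem 1.2 for $c=0.462$. For comparison, it includes the $5\%$ critical value of the Kolmogorov–Smirnov distance.

*Table 1: Separation needed for uniform detection.*

| $n$ | $10^3$ | $10^4$ | $10^5$ | $10^6$ |
|---|---|---|---|---|
| Kuiper distance | 0.608 | 0.384 | 0.242 | 0.153 |
| Kolmogorov distance | 0.527 | 0.333 | 0.210 | 0.132 |
| Shift in the mean | 0.222 | 0.140 | 0.088 | 0.056 |
| Kolmogorov–Smirnov critical value | 0.043 | 0.014 | 0.004 | 0.001 |

The effect is also visible in small samples. The extremal law with $V=1$ is the Bernoulli law with success probability $1/6$. For a sample of zeros and ones containing $N$ ones,
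$$
T_n=n\,(N/n-1/6)^2+n/180 .
$$
Table 2 lists the resulting exact powers. They are also the limits of the powers against the beta distributions $\beta(a,5a)$ as $a\to0$. The Kolmogorov–Smirnov test rejects every sample of zeros and ones of these sizes.

*Table 2: Power of $T_n$ against the Bernoulli$(1/6)$ law.*

| $n$ | 10 | 20 | 30 | 50 | 75 |
|---|---|---|---|---|---|
| Accepted values of $N$ | 0–3 | 1–5 | 3–7 | 6–11 | 11–14 |
| Power in % | 7.0 | 12.8 | 21.6 | 25.6 | 53.6 |

In the setting of Theorem 4.2, take $2500$ daily returns, of which the $10\%$ closest to zero are recorded as zero. The approximate shift of the statistic is $np_n^5/30\approx0.0008$, against a critical value of about $0.069$.

## 6 Conclusion and Outlook

We have found the optimal stability inequalities for the truncated mean characterisation and the exact limiting minimum power of the associated test. These results are compatible with the good performance reported in [6], since the least favourable laws have a gap around the median. They do suggest pairing $T_n$ with a supremum-type statistic whenever such gaps are plausible.

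A different smooth weight with mean zero would not help. Suppose that $2u-1$ is replaced by any twice continuously differentiable weight with integral zero, and $t(1-t)$ by the corresponding null expectation. This weight has an interior zero. Moving the mass of a surrounding symmetric interval of length $p$ to that zero again gives $\Delta=O(p^5)$.

Two questions remain open. For the test of normality we have located the threshold only up to the factor $6^{1/5}$; the exact constant should depend on the fact that moving mass far into the left tail changes the estimated variance. It would also be of interest to know the minimum power for fixed $n$, or the rate of convergence in Theorem 1.2.
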